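\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf P}
\newcommand{\F}{\mathfrak F}
\newcommand{\M}{\mathcal M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The longest observation horizon for which the discretized
maximum likelihood drift estimator is consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homogeneous diffusion, not necessarily ergodic, is observed with step
$1/n$ on $[0,T_n]$. We show that the discretized maximum likelihood
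estimator of its drift parameter is consistent for all drifts of H\"older
smoothness $s>0$ if and only if $T_n=o(n^s\log n)$. Below this threshold
the convergence is almost sure. For longer horizons the estimator may
converge to zero instead of the true value.
\end{abstract}

\section{Introduction}

Estimating the drift of a diffusion is a classical problem; the monograph
\cite{Kut} gives a systematic account. We deal with the model
\[
dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t,
\]
in which the functions $a$ and $b$ are known and $\theta$ is to be
estimated. From a continuous record on $[0,T]$ one obtains the maximum
likelihood estimator (MLE)
\[
\int_0^T\frac{a(X_t)}{b(X_t)^2}\,dX_t\biggm/
\int_0^T\frac{a(X_t)^2}{b(X_t)^2}\,dt .
\]
Mishura \cite{Mis} showed that, if $a\not\equiv0$, local integrability
conditions suffice for its strong consistency, whatever the long-time
behavior of $X$.

With discrete data one replaces both integrals by sums. For ergodic
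diffusions, this estimator and its refinements are well understood
\cite{FZ,Yos,Kes,Huz}. There, a balance between the step and the horizon is
imposed for asymptotic normality, but it is not needed for consistency.
Less is known without ergodicity. Jacod \cite{Jac} constructed estimators
without any recurrence assumption, under smoothness and identifiability
conditions that yield the rate $\sqrt T$. Jeong and Park \cite{JP} studied
likelihood estimators for possibly nonstationary diffusions when the step
is small enough relative to the horizon.

The works closest to ours use the observations $X_{k/n}$,
$0\le k\le n^{1+\alpha}$, so that the horizon is $n^\alpha$.
Mishura \cite[Thm.~4.1]{Mis} obtained strong consistency of the discretized
MLE for $\alpha<\frac12$, when $a$ and $b$ are Lipschitz and $a$, $b$,
$a/b^2$ are bounded. Ralchenko \cite{Ral} obtained consistency and
asymptotic normality for $\alpha<1$, when $a$ and $b$ are Lipschitz, $1/b$
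has polynomial growth, and $X$ is ergodic with all invariant moments
finite.

Both theorems bound the horizon from \emph{above}, although a longer record
contains more information. We ask whether a longer record can really
destroy consistency and, if so, how long one may observe at frequency $n$.
It can, and the answer depends on the smoothness $s$ of $a$. The estimator
is consistent for all models of smoothness $s$ exactly when the horizon
satisfies
\[
T_n=o(n^s\log n).
\]
In the scheme of \cite{Mis,Ral} this means $\alpha\le s$, the endpoint
included. The threshold grows with $s$ without saturation, although the
estimator remains the same first-order one and $b$ is only Lipschitz. This
differs from \cite{Kes}, where weaker balance conditions are obtained by
correcting the contrast function. We also determine the role of the growth
condition on $1/b$ introduced in \cite{Ral}: without it, the exact
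condition for consistency in probability in the Lipschitz class is
$T_n=O(n)$ instead of $T_n=o(n\log n)$.

The threshold comes from comparing two amounts of information. Oscillations
of $a$ on the scale $n^{-1/2}$ enter the denominator of the estimator, but
they are partly averaged out in the numerator. They carry information at
most of order $T_nn^{-s}$. On the other hand, the total information always
grows at least like $\log T_n$. The first fact rests on a probabilistic
form of the Landau--Kolmogorov interpolation inequality, and the second
quantifies \cite[Cor.~3.1]{Mis}. To show that both bounds are attained
together, we combine the drift $1/x$ of the three-dimensional Bessel
process with oscillating perturbations of the kind used in nonparametric
lower bounds.

Section~\ref{sec:res} contains the assumptions and the main results, and
Section~\ref{sec:ex} gives examples. The proofs occupy
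Sections~\ref{sec:suff}--\ref{sec:exproof}.

\section{Model description and main results}\label{sec:res}

Let $W$ be a Wiener process on a filtered probability space
$(\Omega,\F,(\F_t),\pr)$, let $\theta,x_0\in\R$, and let
\begin{equation}\label{eq:SDE}
X_t=x_0+\theta\int_0^ta(X_r)\,dr+\int_0^tb(X_r)\,dW_r .
\end{equation}
Put $c=a/b^2$, $g=a/b$, and $d=g^2$. Fix $s>0$ and write
$m=\lceil s\rceil-1$ and $\beta=\min(s,1)$. We use the following
conditions.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $b$ is Lipschitz and has no zeros.
\item\label{A2} The function $a$ is $m$ times differentiable, and there is
$L>0$ such that, for all $x,y\in\R$,
\[
|a(x)-a(y)|\le L|x-y|^\beta,\qquad
|a^{(m)}(x)-a^{(m)}(y)|\le L|x-y|^{s-m},\qquad
|b(x)|^{s-1}\le L .
\]
\item\label{A3} $a\not\equiv0$.
\item\label{A4} $|b(x)|^{-1}\le K(1+|x|^p)$ for some $K>0$, $p\ge0$ and all
$x\in\R$.
\end{enumerate}

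Let $\M_s$ be the class of pairs $(a,b)$ satisfying \ref{A1}--\ref{A4}. The
last inequality in \ref{A2} says that $b$ is bounded if $s>1$ and that
$1/b$ is bounded if $s<1$. For $s=1$ it is void. Thus $\M_1$ is the class
of \cite{Ral} with the ergodicity and moment assumptions removed. Under
\ref{A1}--\ref{A2}, equation \eqref{eq:SDE} has a unique strong solution,
which is a Markov process. For $s<1$, this follows from \cite{Zvo} by
localization.

Let $N_n$ be nonrandom positive integers such that $T_n=N_n/n\to\infty$.
The process is observed at the times $t_k=k/n$, $0\le k\le N_n$. The
discretized MLE is
\[
\hat\theta_n=\frac1{J_n}\sum_{k=0}^{N_n-1}c(X_{t_k})(X_{t_{k+1}}-X_{t_k}),
\qquad
J_n=\frac1n\sum_{k=0}^{N_n-1}d(X_{t_k}),
\]
with $\hat\theta_n=0$ if $J_n=0$.

\begin{theorem}\label{thm:main}
For every $s>0$, the following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] $T_n=o(n^s\log n)$ as $n\to\infty$;
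\item[\rm(ii)] $\hat\theta_n\to\theta$ a.s.\ for all $(a,b)\in\M_s$ and all
$\theta,x_0\in\R$;
\item[\rm(iii)] $\hat\theta_n\to\theta$ in probability for all
$(a,b)\in\M_s$ and all $\theta,x_0\in\R$.
\end{enumerate}
Moreover, suppose that {\rm(i)} fails, and let $\theta\ne0$, $\eta>0$,
$x_0=0$, $b\equiv1$. Then there is a function $a\in C^\infty(\R)$, vanishing
at infinity, such that $(a,b)\in\M_s$, the process $X$ is null recurrent,
and
\begin{equation}\label{eq:fail}
\limsup_{n\to\infty}\pr\bigl(|\hat\theta_n|\le\eta\bigr)\ge1-\eta .
\end{equation}
\end{theorem}

The second result shows that, in the Lipschitz class, the logarithm is due
to \ref{A4}.

\begin{theorem}\label{thm:noA4}
The convergence $\hat\theta_n\to\theta$ in probability holds for all
Lipschitz $a\not\equiv0$, all Lipschitz $b$ without zeros, and all
$\theta,x_0\in\R$ if and only if $T_n=O(n)$.
\end{theorem}

For the observation scheme of \cite{Mis,Ral}, we get the following.

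\begin{corollary}\label{cor}
Let $N_n=\lfloor n^{1+\alpha}\rfloor$, $\alpha>0$.
\begin{enumerate}
\item[\rm(i)] The estimator $\hat\theta_n$ is strongly consistent
throughout $\M_s$ if and only if $\alpha\le s$.
\item[\rm(ii)] Assume {\rm\ref{A1}}, {\rm\ref{A3}}, and {\rm\ref{A4}}. If
$b$ is bounded and $a$ has bounded derivatives of all orders $i\ge1$, then
$\hat\theta_n$ is strongly consistent for every $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $T_n\sim n^\alpha$, part (i) follows from Theorem~\ref{thm:main}. In
part (ii), we have $(a,b)\in\M_s$ for all $s\ge1$.
\end{proof}

\begin{remark}
Above the threshold, consistency is restored by discarding data. By
Theorem~\ref{thm:main}, the estimator built from the first
$\min(N_n,\lfloor n^{1+s}\rfloor)$ increments is strongly consistent
throughout $\M_s$.
\end{remark}

\begin{remark}\label{rem:erg}
If \ref{A1}--\ref{A3} hold for some $s>0$ and $X$ is positive recurrent,
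then $\hat\theta_n\to\theta$ a.s.\ whenever $T_n$ grows at most
polynomially. This is checked at the end of Section~\ref{sec:suff}. By
Theorem~\ref{thm:main}, positive recurrence cannot be weakened to
recurrence here.
\end{remark}

\section{Some examples}\label{sec:ex}

Let $N_n=\lfloor n^{1+\alpha}\rfloor$. The simulations in \cite{Ral}
concern $\theta=2$, $\alpha<1$, and the pairs
\[
(a,b)=(1-x,\ 2+\sin x),\qquad(-\arctan x,\ 1),\qquad
\Bigl(-\frac{x}{1+x^2},\ 1\Bigr).
\]
Corollary~\ref{cor}(ii) applies to all three. Hence $\hat\theta_n$ is
strongly consistent in these models for every $\alpha>0$ and every real
$\theta$, including the values for which $X$ is null recurrent or
transient.

The drift $x/(1+x^2)$ is known from the work of H\"opfner and Kutoyants
\cite{HK} on continuous observations. An explicit perturbation of it makes
the whole sequence $\hat\theta_n$ converge to a wrong value, for a
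half-line of parameters.

\begin{proposition}\label{prop:ex}
Let $\alpha>s>0$, $1/\alpha<\nu<1/s$, and $h(x)=\sqrt{1+x^2}$. Take
$x_0=0$, $b\equiv1$, and
\[
a(x)=\frac{x}{1+x^2}+\frac{\sin\bigl(xh(x)^\nu\bigr)}{h(x)^{s\nu}} .
\]
Then $(a,b)\in\M_s$, and $\hat\theta_n\to0$ in probability for every
$\theta>\frac12$.
\end{proposition}

The proof is in Section~\ref{sec:exproof}. For the same process, the
continuous-time MLE is strongly consistent, and so is the discretized MLE
with the shorter horizon $n^s$.

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:noA4}: sufficiency}
\label{sec:suff}

Conditions \ref{A1}--\ref{A3} are in force in this section. The letter $C$
stands for nonrandom constants that may depend on $a,b,\theta,s$ and may
change between occurrences. Any further dependence is shown in parentheses.
We write $\E_x$ for the expectation when $X_0=x$, and $\|\cdot\|$ for the
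norm of $L_2[0,T_n]$. Put $\bar X_t=X_{\lfloor nt\rfloor/n}$,
$g_k=g(X_{t_k})$, and
\[
\bar g_t=g(\bar X_t),\qquad
e_t=\frac{a(X_t)-a(\bar X_t)}{b(\bar X_t)},\qquad
\rho_t=\frac{b(X_t)}{b(\bar X_t)},\qquad Q_n=\|e\|^2 .
\]
Then $J_n=\|\bar g\|^2$, $\rho_tg(X_t)=\bar g_t+e_t$, and
\begin{equation}\label{eq:dec}
J_n(\hat\theta_n-\theta)=A_n+B_n,\qquad
A_n=\theta\int_0^{T_n}\bar g_te_t\,dt,\quad
B_n=\int_0^{T_n}\bar g_t\rho_t\,dW_t .
\end{equation}
Note that $|A_n|\le|\theta|\sqrt{J_nQ_n}$. Let also
\[
M_T=\int_0^Tg(X_t)\,dW_t,\qquad I_T=\langle M\rangle_T=\int_0^Td(X_t)\,dt .
\]

A continuous local martingale $Z$ with $Z_0=0$ satisfies the exponential
inequality
\begin{equation}\label{eq:exp}
\pr\Bigl(\sup_{t\ge0}\bigl(Z_t-\lambda\langle Z\rangle_t\bigr)\ge y\Bigr)
\le e^{-2\lambda y},\qquad\lambda,y>0 .
\end{equation}
Hence, by the Borel--Cantelli lemma, for any sequence $Z^n$ of such
martingales and any nonrandom $\lambda_n>0$,
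\begin{equation}\label{eq:BC}
|Z^n_{T_n}|\le\lambda_n\langle Z^n\rangle_{T_n}+\lambda_n^{-1}\log n
\qquad\text{a.s.\ for all large }n .
\end{equation}

We start with the growth of the information. The first assertion below is
\cite[Cor.~3.1]{Mis}, for which we get a different proof.

\begin{lemma}\label{l:info}
We have $I_T\to\infty$ a.s. If {\rm\ref{A4}} holds, then
$\limsup_{T\to\infty}(\log T)/I_T\le C$ a.s.
\end{lemma}

\begin{proof}
Choose a compact interval, with midpoint $x_*$, on which $a$ has no zeros.
Take $u\in C^2(\R)$ such that $u\ge1$ everywhere and $u(x)=1+|x-x_*|$
outside this interval. Then $b^2u''/u\le Cd$ on $\R$. With $w=bu'/u$,
It\^o's formula gives
\[
\log u(X_t)=\log u(x_0)+\int_0^tw(X_r)\,dW_r
+\int_0^t\Bigl(\theta gw-\frac{w^2}2+\frac{b^2u''}{2u}\Bigr)(X_r)\,dr .
\]
Use $\theta gw\le\theta^2d+w^2/4$ and \eqref{eq:exp} with $\lambda=1/8$.
We obtain an a.s.\ finite random variable $\zeta$ such that
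\begin{equation}\label{eq:lyap}
\log u(X_t)+\frac18\int_0^tw(X_r)^2\,dr\le\zeta+C_1I_t,\qquad t\ge0 .
\end{equation}
The function $d+w^2$ is continuous and strictly positive. If
$I_\infty<\infty$, then, by \eqref{eq:lyap}, the path of $X$ is bounded and
$\int_0^\infty(d+w^2)(X_r)\,dr<\infty$. This is impossible, so
$I_\infty=\infty$.

Under \ref{A4}, we have $u^{-2p-2}\le C(d+w^2)$. Applying \eqref{eq:lyap}
twice, we get
\[
T\exp\bigl\{-(2p+2)(\zeta+C_1I_T)\bigr\}
\le C\int_0^T(d+w^2)(X_r)\,dr\le C\bigl(I_T+8\zeta+8C_1I_T\bigr).
\]
It remains to take logarithms.
\end{proof}

Next we rescale the process around its starting point. If $X_0=x$, then
$U_t=(X_t-x)/b(x)$ solves $dU_t=\theta a_x(U_t)\,dt+b_x(U_t)\,dW_t$, where
\[
a_x(u)=\frac{a(x+b(x)u)}{b(x)},\qquad b_x(u)=\frac{b(x+b(x)u)}{b(x)} .
\]
Let $P_x$ be the Taylor polynomial of $a_x$ of order $m$ at zero, so that
$P_x(0)=g(x)$. By \ref{A1}--\ref{A2}, for all $x,u\in\R$,
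\begin{equation}\label{eq:loc}
|b_x(u)-1|\le C|u|,\qquad|a_x(u)-g(x)|\le C|u|^\beta,\qquad
|a_x(u)-P_x(u)|\le C|u|^s .
\end{equation}

\begin{lemma}\label{l:step}
{\rm(i)} For $q\ge2$, $t\le1$, and $x\in\R$,
\[
\Bigl(\E_x\sup_{r\le t}|U_r|^q\Bigr)^{1/q}\le C(q)\bigl(\sqrt t+|g(x)|t\bigr).
\]
If $|g(x)|\le1$, then also $\E_x(U_t-W_t)^2\le Ct^2$.

{\rm(ii)} Let $T_n$ grow at most polynomially. Then a.s., for all large
$n$, all $t<T_n$, and all $k<N_n$,
\begin{align}
e_t^2&\le Cn^{-3\beta/4}(1+\bar g_t^2),\label{eq:e}\\
|\rho_t-1|&\le Cn^{-1/8}&&\text{if }|\bar g_t|\le n^{3/4},\label{eq:rho}\\
\Bigl|g_k\int_{t_k}^{t_{k+1}}\rho_r\,dW_r\Bigr|&\le2n^{-9/8}g_k^2
&&\text{if }|g_k|>n^{3/4}.\label{eq:big}
\end{align}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:loc}, $|a_x(u)|\le|g(x)|+C+C|u|$ and
$|b_x(u)|\le1+C|u|$. By the Burkholder--Davis--Gundy inequality, the finite
function $y(t)=\E_x\sup_{r\le t}|U_r|^q$ satisfies
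\[
y(t)\le C(q)\bigl(\sqrt t+|g(x)|t\bigr)^q+C(q)\int_0^ty(r)\,dr .
\]
Gronwall's lemma gives the first bound. The second follows from it and from
$U_t-W_t=\theta\int_0^ta_x(U_r)\,dr+\int_0^t(b_x(U_r)-1)\,dW_r$.

(ii) By part (i), the Markov property, and the Burkholder--Davis--Gundy
inequality, each of the bounds
\[
\sup_{t_k\le t\le t_{k+1}}\frac{|X_t-X_{t_k}|}{|b(X_{t_k})|}
\le n^{1/8}\Bigl(\frac1{\sqrt n}+\frac{|g_k|}n\Bigr),\qquad
\Bigl|\int_{t_k}^{t_{k+1}}\rho_r\,dW_r\Bigr|
\le n^{1/8}\Bigl(\frac1{\sqrt n}+\frac{|g_k|}{n^{3/2}}\Bigr)
\]
fails with probability at most $C(q)n^{-q/8}$. For large $q$, these
probabilities are summable over $k<N_n$ and $n$. So a.s.\ both bounds hold
for all large $n$ and all $k<N_n$. The first one and \eqref{eq:loc} give
\eqref{eq:e} and \eqref{eq:rho}. The second one gives \eqref{eq:big}.
\end{proof}

Smoothness beyond the Lipschitz condition is used only in the next lemma.
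It says that if $a$ changes appreciably during one step, then a much larger
value of $|a|$ is likely to be observed $\ell$ steps later.

\begin{lemma}\label{l:interp}
For every $\ell\in\N$ there is $n(\ell)$ such that, for $n\ge n(\ell)$,
$t\le1/n$, and $|g(x)|\le1$,
\[
\E_x\bigl(a_x(U_t)-g(x)\bigr)^2
\le\frac C\ell\,\E_x\bigl[d(X_{\ell/n})\wedge1\bigr]+C(\ell)n^{-s},
\]
where $C$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:step}(i), $\E_x|U_t|^q\le C(q)n^{-q/2}$ for all $q>0$. For
$s\le1$, the claim therefore follows from \eqref{eq:loc}.

Let $s>1$. Put $r=\sqrt{\ell/n}$, which is small for $n\ge n(\ell)$. Let
$G$ be the largest absolute value of the coefficients of the polynomial
$\pi(z)=P_x(rz)$. Then $|P_x(u)-g(x)|\le G\sum_{i=1}^m|u/r|^i$. Since
$\E_x|U_t/r|^{2i}\le C/\ell$ for $1\le i\le m$, we obtain from
\eqref{eq:loc} that
\begin{equation}\label{eq:G}
\E_x\bigl(a_x(U_t)-g(x)\bigr)^2\le CG^2/\ell+Cn^{-s}.
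\end{equation}

We now estimate $G$. All norms on the polynomials of degree at most $m$ are
equivalent. Thus $G$ is comparable to $\max_{[-1,1]}|\pi|$, and
$\max_{[-1,1]}|\pi'|\le CG$. This has two consequences. First, $G\le C$ by
\eqref{eq:loc}. Second, there is $\delta_0>0$, depending only on $m$, such
that $|\pi|\ge\delta_0G$ on some interval $\Gamma\subset[-1,1]$ of length
$\delta_0$.

Let $Z=U_{\ell/n}/r$. By Lemma~\ref{l:step}(i), the $L_2$-distance from $Z$
to the standard normal variable $W_{\ell/n}/r$ is at most $Cr$. Considering
the event that the latter falls in the middle third of $\Gamma$, we see
that $\pr(Z\in\Gamma)\ge\delta_1>0$ for small $r$, where $\delta_1$ depends
only on $m$.

On the event $\{Z\in\Gamma\}$, we have $|b_x(U_{\ell/n})|\le2$ for small
$r$. Since $a_x(U_{\ell/n})=b_x(U_{\ell/n})g(X_{\ell/n})$, it follows from
\eqref{eq:loc} that, on this event,
\[
\delta_0G\le|\pi(Z)|\le2|g(X_{\ell/n})|+Cr^s .
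\]
Together with $G\le C$, this gives
$G^2\ind_{\{Z\in\Gamma\}}\le C(d(X_{\ell/n})\wedge1)+Cr^{2s}$. Take
expectations and substitute the resulting bound for $G^2$ into
\eqref{eq:G}.
\end{proof}

\begin{lemma}\label{l:Q}
Let $T_n$ grow at most polynomially. Then, for every $\eps>0$, a.s.\ for
all large $n$,
\[
Q_n\le\eps J_n+C(\eps)T_nn^{-s}+1 .
\]
\end{lemma}

\begin{proof}
Consider the $[0,1]$-valued variables
\[
\xi_k=\ind_{\{|g_k|\le1\}}\,n\int_{t_k}^{t_{k+1}}(e_t^2\wedge1)\,dt,
\qquad\zeta_k=g_k^2\wedge1 .
\]
By \eqref{eq:e}, a.s.\ for large $n$, the steps with $|g_k|>1$ contribute
at most $Cn^{-3\beta/4}J_n$ to $Q_n$, and $e_t^2\le1$ on the other steps.
Hence
\begin{equation}\label{eq:Qxi}
Q_n\le Cn^{-3\beta/4}J_n+\frac1n\sum_{k<N_n}\xi_k .
\end{equation}
Fix $\ell$. By Lemma~\ref{l:interp} and the Markov property,
\begin{equation}\label{eq:cond}
\E(\xi_k\mid\F_{t_k})\le\frac C\ell\,\E(\zeta_{k+\ell}\mid\F_{t_k})
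+C(\ell)n^{-s}.
\end{equation}

We remove the conditional expectations by the standard Chernoff bounds. Let
$(y_i)$ be a finite $[0,1]$-valued sequence adapted to a filtration
$(\mathfrak G_i)$, and let $y_i'=\E(y_i\mid\mathfrak G_{i-1})$. Since
$e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, both
$\exp\sum(y_i-2y_i')$ and $\exp\sum(y_i'/2-y_i)$ have expectation at most
one. So each of the inequalities
\[
\sum y_i\le2\sum y_i'+2\log n,\qquad\sum y_i'\le2\sum y_i+4\log n
\]
fails with probability at most $n^{-2}$.

Apply the first inequality to $(\xi_k)_{k<N_n-\ell}$. Apply the second to
$(\zeta_{k+\ell})_{k<N_n-\ell}$, separately in each residue class of $k$
modulo $\ell$. Using \eqref{eq:cond}, the bound
$\sum_{k<N_n}\zeta_k\le nJ_n$, and the Borel--Cantelli lemma, we get, a.s.\
for large $n$,
\[
\sum_{k<N_n}\xi_k\le\ell+2\log n+\frac{2C}\ell\bigl(2nJ_n+4\ell\log n\bigr)
+2C(\ell)N_nn^{-s}.
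\]
Choose $\ell>8C/\eps$ and insert this into \eqref{eq:Qxi}.
\end{proof}

\begin{proof}[Proof of {\rm(i)}$\Rightarrow${\rm(ii)} in
Theorem~\ref{thm:main}]
All relations in this proof hold a.s.\ for large $n$. For each $n$, either
$T_nn^{-s}\le1$ or $\log T_n\ge s\log n$. Hence (i) and Lemma~\ref{l:info}
yield
\begin{equation}\label{eq:oI}
1+T_nn^{-s}=o(I_{T_n}).
\end{equation}
Split the indices into the random sets
\[
\mathcal N_1=\{n:J_n\ge\log^2n\},\qquad\mathcal N_2=\{n:J_n<\log^2n\}.
\]

\emph{The term $A_n$.} For $n\in\mathcal N_2$, we have
$|\bar g_t|\le\sqrt{nJ_n}\le n^{3/4}$. So \eqref{eq:rho} holds for all
$t<T_n$, and in particular $\rho_t\ge1/2$. By Lemma~\ref{l:Q} with
$\eps=1$,
\[
I_{T_n}\le8(J_n+Q_n)\le16J_n+CT_nn^{-s}+8 .
\]
By \eqref{eq:oI}, it follows that
\begin{equation}\label{eq:IJ}
I_{T_n}\le17J_n,\qquad n\in\mathcal N_2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:oJ}
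1+T_nn^{-s}=o(J_n).
\end{equation}
Indeed, this follows from (i) along $\mathcal N_1$, and from
\eqref{eq:oI}--\eqref{eq:IJ} along $\mathcal N_2$. Now Lemma~\ref{l:Q}
gives $Q_n=o(J_n)$, whence $A_n=o(J_n)$.

\emph{The term $B_n$ along $\mathcal N_1$.} Let
$B_n'=\int_0^{T_n}\bar g_t\rho_t\ind_{\{|\bar g_t|\le n^{3/4}\}}\,dW_t$. By
\eqref{eq:big} and \eqref{eq:rho},
\begin{equation}\label{eq:Bprime}
|B_n-B_n'|\le2n^{-1/8}J_n,\qquad
\int_0^{T_n}\bar g_t^2\rho_t^2\ind_{\{|\bar g_t|\le n^{3/4}\}}\,dt\le2J_n .
\end{equation}
Inequality \eqref{eq:BC} with $\lambda_n=(\log n)^{-1/2}$ gives
$|B_n'|\le2J_n(\log n)^{-1/2}+(\log n)^{3/2}$. Thus $B_n=o(J_n)$ along
$\mathcal N_1$.

\emph{The term $B_n$ along $\mathcal N_2$.} Here $J_n$ may be of order
$\log n$, and a direct use of \eqref{eq:BC} is not enough. We compare $B_n$
with the martingale $M$, which does not depend on $n$:
\[
B_n=M_{T_n}+D_n,\qquad
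D_n=\int_0^{T_n}\bigl(\bar g_t(\rho_t-\rho_t^{-1})-e_t\rho_t^{-1}\bigr)\,dW_t .
\]
The strong law of large numbers for continuous local martingales and
\eqref{eq:IJ} give $M_{T_n}=o(J_n)$. By \eqref{eq:rho}, the quadratic
variation $V_n$ of the integral $D_n$ satisfies
\[
V_n\le Cn^{-1/4}J_n+8Q_n=o(J_n).
\]

Consider first those $n\in\mathcal N_2$ for which $T_n>n^{\beta/4}$. Then
$\log n\le CJ_n$ by Lemma~\ref{l:info} and \eqref{eq:IJ}. Taking
$\lambda_n=\lambda\in\N$ in \eqref{eq:BC}, we get
$|D_n|\le(o(1)+C/\lambda)J_n$. Since $\lambda$ is arbitrary, $D_n=o(J_n)$.

For the remaining $n\in\mathcal N_2$, \eqref{eq:e} gives
$Q_n\le Cn^{-3\beta/4}(n^{\beta/4}+\log^2n)$, so $V_n=O(n^{-\beta/5})$.
Taking $\lambda_n=n^{\beta/10}$ in \eqref{eq:BC}, we get $D_n\to0$.

Thus $B_n=o(J_n)$ in all cases, and (ii) follows from \eqref{eq:dec}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:noA4}]
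Take $s=1$. If $T_n=O(n)$, then \eqref{eq:oI} holds merely because
$I_T\to\infty$. Hence \eqref{eq:oJ}, the relation $A_n=o(J_n)$, and
\eqref{eq:Bprime} remain valid without \ref{A4}. By \eqref{eq:exp} and
\eqref{eq:Bprime},
\[
\limsup_{n\to\infty}\pr\bigl(|B_n'|>2\lambda J_n+y\bigr)\le2e^{-2\lambda y},
\qquad\lambda,y>0 .
\]
Since $J_n\to\infty$, it follows that $B_n'/J_n\to0$ in probability.
\end{proof}

Finally, we check Remark~\ref{rem:erg}. By the ergodic theorem,
$T^{-1}\int_0^T(d(X_t)\wedge1)\,dt$ tends a.s.\ to a positive constant. This
gives both conclusions of Lemma~\ref{l:info}, as well as \eqref{eq:oI}. By
\eqref{eq:rho}, we have $d(X_t)\wedge1\le8(\bar g_t^2+e_t^2)$ for all
$t<T_n$. Integrating and using \eqref{eq:e}, we get $T_n=O(J_n)$, which
implies \eqref{eq:oJ}. The rest of the proof of
(i)$\Rightarrow$(ii) is unchanged.

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:noA4}: necessity}
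\label{sec:nec}

Let $\mu$ be a smooth odd function with $|\mu|\le\mu_*$, and let
\begin{equation}\label{eq:Y}
dY_t=\mu(Y_t)\,dt+dW_t,\qquad Y_0=0 .
\end{equation}
We abbreviate $T=T_n$ and assume that $T\ge1$. Put
$\bar Y_t=Y_{\lfloor nt\rfloor/n}$, $\tau_R=\inf\{t:|Y_t|\ge R\}$, and
\[
\varphi(y)=\exp\Bigl\{-2\int_0^y\mu(z)\,dz\Bigr\},\qquad
G_R(y)=\frac2{\varphi(y)}\int_y^R\varphi(z)\,dz .
\]

\begin{lemma}\label{l:occ}
Let $\phi\ge0$ be nonincreasing on $[0,\infty)$ and let $R>1$. If $n$
exceeds a number depending only on $\mu_*$, then
\[
\E\Bigl[\ind_{\{\tau_{R-1}>T\}}\int_0^T
\bigl(\phi(|Y_t|)+\phi(|\bar Y_t|)\bigr)\,dt\Bigr]
\le3\int_0^R\phi\bigl((y-1)_+\bigr)G_R(y)\,dy .
\]
\end{lemma}

\begin{proof}
Put $\phi^*(y)=\phi((y-1)_+)\ge\phi(y)$. The Green function formula for a
diffusion killed on leaving an interval \cite[Ch.~VII, \S3]{RY} reads, by
symmetry,
\[
\E\int_0^{\tau_R}\phi^*(|Y_t|)\,dt=\int_0^R\phi^*(y)G_R(y)\,dy .
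\]
This quantity bounds the contribution of $\phi(|Y_t|)$. For large $n$,
given $\F_{t_k}$, the path stays within distance less than one from
$Y_{t_k}$ on $[t_k,t_{k+1}]$ with probability at least $1/2$. Therefore
\[
\frac1n\,\E\bigl[\phi(|Y_{t_k}|)\ind_{\{t_k<\tau_{R-1}\}}\bigr]
\le2\,\E\int_{t_k}^{t_{k+1}}\phi^*(|Y_t|)\ind_{\{t<\tau_R\}}\,dt .
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{lemma}\label{l:osc}
Let $\psi\in C^2(\R)$, $\kappa>0$, and let $D$ be a Borel set. Assume that,
for each $y\in D$, the function $\psi'$ is monotone and
$|\psi'|\ge\kappa\sqrt n$ on $[y-1,y+1]$. Put
$\delta=\kappa^{-1}+(1+\mu_*)n^{-1/2}$. Then, for every Borel function $w$
with $|w|\le\ind_D$,
\begin{align}
\E\Bigl|\frac1T\int_0^Tw(\bar Y_t)\sin\psi(Y_t)\,dt\Bigr|&\le C\delta,
\label{eq:osc1}\\
\E\Bigl|\frac1T\int_0^T\sin^2\psi(\bar Y_t)\,dt-\frac12\Bigr|
&\le C\delta+\frac1T\int_0^T\pr(\bar Y_t\notin D)\,dt,\label{eq:osc2}
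\end{align}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Start $Y$ at $y\in D$. By Girsanov's theorem and Pinsker's inequality, the
total variation distance between the law of $Y_t$ and $N(y,t)$ is at most
$\mu_*\sqrt t/2$. The law $N(y,t)$ gives mass at most $\sqrt t$ to the
complement of $[y-1,y+1]$. The maximum and the variation of its density are
at most $C/\sqrt t$. Van der Corput's first-derivative estimate
\cite[Ch.~VIII, \S1.2]{Ste}, applied on $[y-1,y+1]$, now gives
\[
\bigl|\E_ye^{i\psi(Y_t)}\bigr|\le\frac C{\kappa\sqrt{nt}}+(1+\mu_*)\sqrt t .
\]
The same bound holds for $2\psi$. Hence the variables
\[
w(Y_{t_k})\,n\int_{t_k}^{t_{k+1}}\sin\psi(Y_t)\,dt
\qquad\text{and}\qquad
\ind_D(Y_{t_k})\cos2\psi(Y_{t_{k+1}})
\]
have conditional expectations given $\F_{t_k}$ bounded by $C\delta$ in
absolute value. The variables themselves are bounded by one. After
subtracting the conditional expectations, we get martingale differences,
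whose averages over $k<N_n$ have $L_2$-norm at most
$N_n^{-1/2}\le n^{-1/2}$. This proves \eqref{eq:osc1}. It also proves
\eqref{eq:osc2}, because $\sin^2\psi=(1-\cos2\psi)/2$ and shifting the
index changes the average by at most $2/N_n$.
\end{proof}

We construct the counterexamples for both theorems at once. Fix
$\theta\ne0$ and a large number $\kappa$, and put $\omega(n)=\kappa\sqrt n$.

\emph{Case I: condition {\rm(i)} of Theorem~\ref{thm:main} fails.} Since
$T/\log T$ increases for $T>e$, there is an infinite set $\mathcal N$ of
indices on which $n^s(\log T_n)/T_n$ is bounded. Put
$\eps(n)=(\kappa\log T_n/T_n)^{1/2}$.

\emph{Case II: $T_n/n$ is unbounded.} Take an infinite set $\mathcal N$
along which $T_n/n\to\infty$. Put $s=1$ and $\eps(n)=n^{-1/2}$.

In both cases, along $\mathcal N$,
\begin{equation}\label{eq:par}
\eps(n)\to0,\qquad\Lambda(n):=\eps(n)^2T_n\to\infty,\qquad
\eps(n)\omega(n)^s=O(1).
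\end{equation}

\emph{The process $Y$.} We shall choose $n_j\in\mathcal N$ and numbers
$S_j$. Write $\eps_j,\omega_j,\Lambda_j$ for the values at $n=n_j$, and let
$R_j=T_{n_j}^2$. Let $\chi_j\colon\R\to[0,1]$ be smooth and even, equal to
one for $S_j\le|y|\le R_j$, and equal to zero unless $S_j-1<|y|<R_j+1$. We
take the derivatives of each order to be bounded uniformly in $j$. Define
$Y$ by \eqref{eq:Y} with
\[
\mu=v+\theta f,\qquad v(y)=\sum_j\frac{\chi_j(y)}y,\qquad
f(y)=\sum_j\eps_j\chi_j(y)\sin\omega_jy .
\]
Let $\mu_*=1+|\theta|$ and $\sigma(y)=\exp\{-2\int_0^yv(z)\,dz\}$.

The parameters are chosen in the order $S_1=2,n_1,S_2,n_2,\dots$. Given
$S_j$, take $n_j\in\mathcal N$, larger than the preceding indices, such that
\begin{equation}\label{eq:choice}
R_j>S_j,\qquad\eps_j\le\frac1j,\qquad
\frac{4|\theta|\eps_j}{\omega_j}\le\log2,\qquad
\Lambda_j\ge jS_j^2e^{2\mu_*S_j}.
\end{equation}
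On the gap $[R_j+1,S_{j+1}-1]$, the functions $\varphi$, $1/\varphi$, and
$\sigma$ are positive constants that are already determined. Take
$S_{j+1}>R_j+3$ so large that each of them has integral at least one over
the gap. Then the supports of the $\chi_j$ are disjoint, $|\mu|\le\mu_*$,
and
\begin{equation}\label{eq:div}
\int_0^\infty\varphi(y)\,dy=\int_0^\infty\frac{dy}{\varphi(y)}
=\int_0^\infty\sigma(y)\,dy=\infty .
\end{equation}
In particular, $Y$ is null recurrent.

By \eqref{eq:par}, the $j$th summand $f_j$ of $f$ satisfies
$|f_j^{(i)}|\le C'\omega_j^{i-s}$ for $i\le m+1$, with $C'$ independent of
$j$. Hence
\begin{equation}\label{eq:hold}
|f_j^{(m)}(x)-f_j^{(m)}(y)|
\le2C'\min\bigl(\omega_j^{m-s},\omega_j^{m+1-s}|x-y|\bigr)
\le2C'|x-y|^{s-m}.
\end{equation}
Since the supports are disjoint, $f^{(m)}$ is H\"older continuous of order
$s-m$. If $s\ge1$, then $f'$ is bounded. The function $v$ is bounded
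together with each of its derivatives.

\emph{The process $X$.} In Case I, take $X=Y$, $b\equiv1$, and
$a=f+v/\theta$. Then $(a,b)\in\M_s$, and $a$ is smooth and vanishes at
infinity.

In Case II, we move the drift $v$ into the diffusion coefficient, where it
carries no information about $\theta$. By \eqref{eq:div},
$H(y)=\int_0^y\sigma(z)\,dz$ is a diffeomorphism of $\R$. By It\^o's
formula, $X=H(Y)$ solves \eqref{eq:SDE} with $b\circ H=\sigma$ and
$a\circ H=\sigma f$. The function $b$ is positive. Both coefficients are
Lipschitz, because $b'\circ H=-2v$ and $a'\circ H=f'-2vf$.

Thus $g(X_t)=(f+\iota v/\theta)(Y_t)$, where $\iota=1$ in Case I and
$\iota=0$ in Case II.

\emph{The estimator at $n=n_j$.} Below, $C$ depends only on $\theta$, and
the symbols $o_\pr$, $O_\pr$ refer to $j\to\infty$. Write
\[
g(X_t)=\eps_j\sin\omega_jY_t+r_j(Y_t).
\]
For $|y|\le R_j$, we have $r_j(y)^2\le\phi(|y|)$, where
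$\phi(y)=C\ind_{\{y\le S_j\}}+C\iota(1+y)^{-2}$.

For $S_j\le y\le z\le R_j$, the third inequality in \eqref{eq:choice} gives
$\varphi(z)/\varphi(y)\le2(y/z)^2$. Hence $G_{R_j}(y)\le4y$ on $[S_j,R_j]$.
Since $|\mu|\le\mu_*$, it follows that $G_{R_j}\le6S_je^{2\mu_*S_j}$ on
$[0,S_j]$. In Case I, $\log R_j=2\Lambda_j/\kappa$. So, in both cases,
\begin{equation}\label{eq:rem}
\int_0^{R_j}\phi\bigl((y-1)_+\bigr)G_{R_j}(y)\,dy
\le CS_j^2e^{2\mu_*S_j}+C\iota\log R_j
\le C\Lambda_j\Bigl(\frac1j+\frac1\kappa\Bigr).
\end{equation}
The events $\Omega_j=\{\tau_{R_j-1}>T\}$ have probability tending to one,
because $|Y_t|\le\mu_*t+|W_t|$ and $R_j=T^2$. Define
\begin{align*}
\Xi_j={}&\frac{\|r_j(Y)\|^2+\|r_j(\bar Y)\|^2}{\Lambda_j}
+\Bigl|\frac1T\int_0^T\sin\omega_j\bar Y_t\,\sin\omega_jY_t\,dt\Bigr|\\
&+\Bigl|\frac1T\int_0^T\sin^2\omega_j\bar Y_t\,dt-\frac12\Bigr| .
\end{align*}
Apply Lemma~\ref{l:occ} together with \eqref{eq:rem}, and apply
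Lemma~\ref{l:osc} with $\psi(y)=\omega_jy$, $D=\R$, $w=\sin\psi$. This gives
\begin{equation}\label{eq:Xi}
\limsup_{j\to\infty}\E[\Xi_j\ind_{\Omega_j}]\le C/\kappa .
\end{equation}
In particular, $J_n$ and $\|g(X)\|^2$ are $O_\pr(\Lambda_j)$.

Since $g$ is bounded, Lemma~\ref{l:step}(i) shows that
$\E((\rho_t-1)^2\mid\F_{t_k})=O(1/n)$, uniformly in $k$ and
$t\in[t_k,t_{k+1})$. Lenglart's inequality \cite[Lemma~I.3.30]{JS} then
gives $\|\bar g(\rho-1)\|^2=O_\pr(\Lambda_j/n)$ and
$B_n=O_\pr(\Lambda_j^{1/2})$. Therefore
\[
J_n\hat\theta_n=\theta\int_0^T\bar g_t\rho_tg(X_t)\,dt+B_n
=\theta\int_0^T\bar g_tg(X_t)\,dt+o_\pr(\Lambda_j).
\]
If $\Xi_j\le1/100$, then the triangle and Cauchy--Schwarz inequalities yield
\[
J_n\ge\Lambda_j\Bigl(\sqrt{\tfrac12-\Xi_j}-\sqrt{\Xi_j}\Bigr)^2
\ge\frac{\Lambda_j}4,\qquad
\Bigl|\int_0^T\bar g_tg(X_t)\,dt\Bigr|\le4\Lambda_j\sqrt{\Xi_j}.
\]
By \eqref{eq:Xi}, $\Xi_j\le\kappa^{-1/2}$ with probability at least
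$1-C\kappa^{-1/2}-o(1)$. Thus, for $\kappa\ge10^4$,
\[
\liminf_{j\to\infty}
\pr\bigl(|\hat\theta_{n_j}|\le17|\theta|\kappa^{-1/4}\bigr)
\ge1-C\kappa^{-1/2}.
\]
Taking $\kappa$ large, we obtain \eqref{eq:fail} in both cases. For
$\eta<\min(1,|\theta|)$, this excludes consistency in probability.

Case II completes the proof of Theorem~\ref{thm:noA4}. Case I proves the
last assertion of Theorem~\ref{thm:main} and the implication
(iii)$\Rightarrow$(i). Since (ii)$\Rightarrow$(iii) is immediate,
Theorem~\ref{thm:main} is proved as well.\qed

\section{Proof of Proposition~\ref{prop:ex}}\label{sec:exproof}

Put $\gamma=s\nu<1$ and $\psi(x)=xh(x)^\nu$. Write $a=v+f$, where now
$v(x)=x/(1+x^2)$ and $f=h^{-\gamma}\sin\psi$. We have
$|f^{(i)}|\le C(i)h^{\nu(i-s)}$. So $f^{(m)}$ is bounded, $f'$ is bounded if
$s\ge1$, and the argument of \eqref{eq:hold} applies for $|x-y|\le1$ with
$h(x)^\nu$ in place of $\omega_j$. Hence $(a,1)\in\M_s$. We use
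Lemmas~\ref{l:occ} and \ref{l:osc} with $Y=X$ and $\mu=\theta a$.

The function $\psi'=h^\nu(1+\nu x^2/h^2)$ increases with $|x|$. Thus
$h^{-\gamma}/\psi'$ decreases on $[0,\infty)$, and $F(x)=\int_0^xf(z)\,dz$
is bounded by the second mean value theorem. Since
$\varphi=h^{-2\theta}e^{-2\theta F}$ and $\theta>\frac12$, we get
$G_R\le Ch$ on $[0,R]$, uniformly in $R$.

Next, let $H(x)=\int_0^xe^{-2\theta F(z)}\,dz$. Then $|H(x)|$ is comparable
to $|x|$, and
\[
dH(X_t)=H'(X_t)\bigl(\theta v(X_t)\,dt+dW_t\bigr).
\]
So $H(X_t)^2$ has bounded drift, and optional stopping gives
$\pr(\tau_R\le T)\le CT/R^2$. In other words,
$\sup_{t\le T}|X_t|=O_\pr(\sqrt T)$. Put $\Lambda=T^{1-\gamma}$.
Lemma~\ref{l:occ}, with $R$ a large multiple of $\sqrt T$ and with
$\phi=h^{-2}$ or $\phi=h^{-2\gamma}$, yields
\begin{equation}\label{eq:norms}
\|v(X)\|^2+\|v(\bar X)\|^2=O_\pr(\log T),\qquad
\|f(X)\|^2+\|f(\bar X)\|^2=O_\pr(\Lambda).
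\end{equation}

Let $S=\sqrt T/\log T$ and $D=\{y:|y|\ge S\}$. Lemma~\ref{l:occ} with
$R\to\infty$ gives
\begin{equation}\label{eq:outD}
\int_0^T\pr(\bar X_t\notin D)\,dt\le CS^2=o(T),\qquad
\E\bigl\|f(\bar X)\ind_{\{\bar X\notin D\}}\bigr\|^2\le CS^{2-2\gamma}
=o(\Lambda).
\end{equation}
Lemma~\ref{l:osc} applies with $\kappa=(S-1)^\nu/\sqrt n$. Since
$\alpha\nu>1$, the corresponding $\delta$ is bounded by a negative power of
$n$ for large $n$.

For the denominator, \eqref{eq:osc2} and \eqref{eq:outD} show that
$T^{-1}\int_0^T\sin^2\psi(\bar X_t)\,dt\to\frac12$ in probability. As
$\sup_{t\le T}h(X_t)=O_\pr(\sqrt T)$, we get
$\Lambda/\|f(\bar X)\|^2=O_\pr(1)$. By \eqref{eq:norms}, also
$\Lambda/J_n=O_\pr(1)$.

For the numerator, consider $\int_0^Tf(\bar X_t)f(X_t)\,dt$. The times at
which $\bar X_t\notin D$ contribute $o_\pr(\Lambda)$, by \eqref{eq:norms}
and \eqref{eq:outD}. With probability tending to one,
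$|X_t-\bar X_t|\le1$ for all $t\le T$. On this event, replacing
$h(X_t)^{-\gamma}$ by $h(\bar X_t)^{-\gamma}$ at the remaining times changes
the integral by at most $CTS^{-2\gamma-1}=o(\Lambda)$. What is left equals
\[
S^{-2\gamma}\int_0^Tw(\bar X_t)\sin\psi(X_t)\,dt,\qquad
w=\ind_D\,S^{2\gamma}h^{-2\gamma}\sin\psi .
\]
By \eqref{eq:osc1}, this is
$O_\pr(\Lambda\delta\log^{2\gamma}T)=o_\pr(\Lambda)$. Using
\eqref{eq:norms} for the terms that contain $v$ and for the stochastic
integral, we conclude that
\[
J_n\hat\theta_n=\theta\int_0^Ta(\bar X_t)a(X_t)\,dt
+\int_0^Ta(\bar X_t)\,dW_t=o_\pr(\Lambda).
\]
Hence $\hat\theta_n\to0$ in probability.\qed

\begin{thebibliography}{99}

\bibitem{FZ} D.~Florens-Zmirou, Approximate discrete-time schemes for
statistics of diffusion processes, \emph{Statistics} \textbf{20} (1989),
547--557.

\bibitem{HK} R.~H\"opfner and Yu.~Kutoyants, On a problem of statistical
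inference in null recurrent diffusions, \emph{Stat. Inference Stoch.
Process.} \textbf{6} (2003), 25--42.

\bibitem{Huz} M.~Huzak, Estimating a class of diffusions from discrete
observations via approximate maximum likelihood method, arXiv:1607.06699.

\bibitem{Jac} J.~Jacod, Parametric inference for discretely observed
non-ergodic diffusions, \emph{Bernoulli} \textbf{12} (2006), 383--401.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for
Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{JP} M.~Jeong and J.~Y.~Park, Asymptotic theory of maximum
likelihood estimator for diffusion model, working paper.

\bibitem{Kes} M.~Kessler, Estimation of an ergodic diffusion from discrete
observations, \emph{Scand. J. Statist.} \textbf{24} (1997), 211--229.

\bibitem{Kut} Yu.~A.~Kutoyants, \emph{Statistical Inference for Ergodic
Diffusion Processes}, Springer, 2004.

\bibitem{Mis} Yu.~Mishura, Standard maximum likelihood drift parameter
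estimator in the homogeneous diffusion model is always strongly consistent,
\emph{Statist. Probab. Lett.} \textbf{86} (2014), 24--29; arXiv:1306.1296.

\bibitem{Ral} K.~Ralchenko, Asymptotic normality of discretized maximum
likelihood estimator for drift parameter in homogeneous diffusion model,
\emph{Mod. Stoch. Theory Appl.} \textbf{2} (2015), 17--28;
arXiv:1506.01810.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, 1999.

\bibitem{Ste} E.~M.~Stein, \emph{Harmonic Analysis: Real-Variable Methods,
Orthogonality, and Oscillatory Integrals}, Princeton University Press,
1993.

\bibitem{Yos} N.~Yoshida, Estimation for diffusion processes from discrete
observation, \emph{J. Multivariate Anal.} \textbf{41} (1992), 220--242.

\bibitem{Zvo} A.~K.~Zvonkin, A transformation of the phase space of a
diffusion process that removes the drift, \emph{Math. USSR-Sb.}
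\textbf{22} (1974), 129--149.

\end{thebibliography}

\end{document}
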